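# The Price of Linear Contexts in Nonstochastic Bandits: Tight Regret Exponents for Convex and Submodular Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

With i.i.d. contexts and adversarial losses, regret of order $\sqrt T$ is attainable when the loss is linear both in a $d$-dimensional context and in the action. We determine what happens when linearity in the action is dropped, for bounded losses and an oblivious adversary.

If the losses are convex and Lipschitz in an $n$-dimensional action and the context distribution is known, the minimax regret is $T^{(k+2)/(k+4)}$ with $k=\min\{n,d-1\}$. This holds up to factors polynomial in $n$, $d$, $\ln T$ and the aspect ratio of the action set. A single scalar feature with an intercept therefore raises the regret of convex bandits from $\sqrt T$ to $T^{3/5}$.

We also show that every online game with $\sqrt T$ regret, whatever its actions and feedback, has regret $\widetilde O(T^{(d+1)/(d+3)})$ with linear contexts from an unknown distribution. For bandit submodular minimisation, no smaller exponent is compatible with a polynomial dependence on the size of the ground set. Neither of our two algorithms enumerates policies.

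## 1 INTRODUCTION

Contextual information and structured decision spaces are the two main ways in which the multi-armed bandit model is brought closer to applications. It is natural to want both, without assuming that the losses are stationary. Neu and Olkhovskaya (2020) showed how to add contexts to a finite-armed adversarial bandit. If the contexts are i.i.d. and the losses are linear in them, one can compete with all maps from contexts to arms and keep a regret of order $\sqrt T$. Zierahn et al. (2023) proved the same for combinatorial decision spaces, with a loss that is bilinear in the context and the action. Later work removed the need to know the context distribution (Liu et al., 2023; van Erven et al., 2025).

These results suggest a general principle: linear contexts can be added to any bandit problem at the cost of a factor that depends only on the dimensions. In all of them, however, the loss is linear in a fixed finite-dimensional representation of the action. The principle is untested on convex minimisation and on its combinatorial counterpart, submodular minimisation. Without contexts, both have $\sqrt T$ regret under bandit feedback (Bubeck et al., 2015; Bubeck and Eldan, 2016; Bubeck et al., 2017; Lattimore, 2020; Fokkema et al., 2024; Bakhtiari et al., 2026).

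We show that the principle is false and find the statement that replaces it. Throughout, the contexts are $d$-dimensional and i.i.d., the losses are bounded and linear in the context, and the adversary is oblivious. Our results are the following.

- **Any game (Theorem 3).** An algorithm with $\sqrt T$ regret, for any action set and any feedback, can be used as a black box to obtain regret $\widetilde O(T^{(d+1)/(d+3)})$ with contexts. The context distribution need not be known.
- **Convex losses (Theorem 6).** For Lipschitz convex losses in $n$ dimensions, bandit feedback and a known context distribution, we obtain regret $\widetilde O((dT)^{(n+2)/(n+4)})$. This exponent does not grow with $d$.
- **Lower bounds (Theorems 8 and 9).** For convex losses, the smaller of the two exponents is optimal for every $n\ge1$ and $d\ge2$, even when the losses are i.i.d., smooth and strongly convex. For submodular losses and any $\xi>0$, regret $T^{(d+1)/(d+3)-\xi}$ is unavoidable on a ground set of $O_{d,\xi}(\ln T)$ elements.

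The first result grows out of a baseline in the experiments of Zierahn et al., which runs one context-free learner per context. They observe that it is unclear how to adapt their baselines to continuous context distributions. We show that one learner per cell of a suitable *random* partition attains the best exponent that any general reduction can have.

Uniform grids over the contexts or the actions give the exponent $(k+1)/(k+2)$, where $k=\min\{n,d-1\}$. To improve on this, the error of a discretisation with $N$ pieces must be $N^{-2/k}$ instead of $N^{-1/k}$. That is classical for a *known* convex function. Here the function is unknown, and the adversary may put its kinks wherever the grid is least accurate. We use two measures of error that are linear in the unknown function. The minimax theorem then turns a good discretisation for each function into one randomised discretisation that is good for all of them. We apply this once to the context distribution and once to the learner's own distribution over actions.

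**Related work.** Partitioning the context space goes back to Hazan and Megiddo (2007) and Slivkins (2014). The closest work we know is that of Akhavan et al. (2024). They convert static regret bounds, including those for convex bandits, into contextual ones when the loss is Hölder in the context. For Lipschitz dependence this gives the grid exponent above.

The general theory of Foster et al. (2021, 2022), combined with the bounds of Lattimore (2020) and Bronshtein (1976), suggests another route to the exponent $(n+2)/(n+4)$. It passes through a cover of exponential size, and we do not use it. The exponent $(d+1)/(d+3)$ also arises from polytope approximation in the swap regret bounds of Fishelson et al. (2025). We are not aware of an earlier lower bound showing that linear contexts change the exponent of convex or submodular bandits. The sources of individual techniques are credited where they are used.

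Section 2 defines the setting. Sections 3 and 4 present the two algorithms, and Section 5 gives the lower bounds. Complete proofs are in the appendices.

## 2 PRELIMINARIES

A *game* consists of an action set $\mathcal A$, an outcome set $\mathcal O$, a loss $\ell:\mathcal O\times\mathcal A\to[-1,1]$ and a feedback function $\phi$ on $\mathcal O\times\mathcal A$. Let $\mathcal D$ be a distribution on $\mathbb R^d$ with support $\mathcal X$. The adversary fixes maps $o_1,\dots,o_T:\mathcal X\to\mathcal O$ in advance, where $T\ge2$. In each round $t$:

1. The environment draws $X_t\sim\mathcal D$ independently of the past.
2. The learner observes $X_t$ and picks $A_t\in\mathcal A$.
3. The learner incurs the loss $f_t(X_t,A_t)$, where $f_t(x,a)=\ell(o_t(x),a)$.
4. The learner observes $\phi(o_t(X_t),A_t)$.

We assume that the loss is linear in the context:
$$f_t(x,a)=\langle x,\theta_t(a)\rangle,\qquad \|x\|_\infty\le1,\qquad \|\theta_t(a)\|_\infty\le1 .$$
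The feedback need not be linear in anything. The regret is measured against all measurable policies $\pi:\mathcal X\to\mathcal A$:
$$\mathcal R_T=\sup_\pi\ \mathbb E\Big[\sum_{t=1}^T f_t(X_t,A_t)-f_t(X_t,\pi(X_t))\Big].$$

Two games are of special interest. In both, the learner observes only $Y_t=f_t(X_t,A_t)$.

- **Convex bandits.** $\mathcal A\subset\mathbb R^n$ is a convex body that lies in the Euclidean unit ball and contains the ball of radius $\rho$ about the origin. For $x\in\mathcal X$, the function $f_t(x,\cdot)$ is convex and 1-Lipschitz.
- **Submodular bandits.** $\mathcal A$ consists of all subsets of a ground set of size $K$. For $x\in\mathcal X$, the function $f_t(x,\cdot)$ is submodular.

**Additional notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb E_t$ for the expectation given the first $t-1$ rounds. For a finitely supported signed measure $\mu$ we write $\mu F=\sum_v\mu(v)F(v)$.

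**Context-free algorithms.** We use the following result of Fokkema et al. (2024). For bounded convex losses on a convex body in $\mathbb R^n$, a polynomial-time algorithm has expected regret $\mathrm{poly}(n,\ln T)\sqrt T$, even if the observed values carry conditionally centred subgaussian noise.

Applying it to the Lovász extension with threshold rounding, as in Hazan and Kale (2012), gives regret $\mathrm{poly}(K,\ln T)\sqrt T$ for submodular bandits. The doubling trick makes both bounds hold at every time up to $T$.

## 3 GENERAL GAMES

We first ask how much is lost when the action may depend only on the cell that contains the context. For a nonempty compact $\Theta\subseteq[-1,1]^d$, let $V_\Theta(x)=\min_{\theta\in\Theta}\langle x,\theta\rangle$, and let $\mathcal V$ be the set of all such functions. In the application, $\Theta$ collects the time-averaged loss vectors of the actions, so $V_\Theta(x)$ is the best average loss at context $x$.

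Let $P$ be a distribution on $[-1,1]^d$ and let $\kappa:[-1,1]^d\to[N]$ be a partition. For $V=V_\Theta$, the cost of the partition is
$$
\begin{aligned}
G_P(\kappa,V)&=\min_{\theta_1,\dots,\theta_N\in\Theta}\mathbb E_P\big[\langle X,\theta_{\kappa(X)}\rangle-V(X)\big]\\
&=\sum_{j=1}^N V\big(\mathbb E_P[X\mathbb 1\{\kappa(X)=j\}]\big)-\mathbb E_P V(X).
\end{aligned}\tag{1}
$$
The second expression is linear in $V$.

Fix an integer $m\ge1$ and set $N=2d\,m^{d-1}$. A *menu partition* is a map $\kappa(x)=\arg\min_{j\in[N]}\langle x,\tilde\theta_j\rangle$, where each $\tilde\theta_j\in[-1,1]^d$ has coordinates that are multiples of $1/m^2$. Ties go to the smallest index.

**Lemma 1.** *For every $P$ there is a distribution over menu partitions such that $\mathbb E_\kappa G_P(\kappa,V)\le5d/m^2$ for all $V\in\mathcal V$.*

For a single known $V$, this is a form of the polytope approximation theorem of Dudley (1974) and Bronshtein and Ivanov (1975). The lemma says that the partition can be drawn without knowing $V$. It can also be drawn from a sample of contexts.

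**Lemma 2.** *Let $P$ be the empirical distribution of $T'$ independent draws from $\mathcal D$, and draw $\kappa$ as in Lemma 1. For every fixed $V\in\mathcal V$,*
$$\mathbb E\,G_{\mathcal D}(\kappa,V)\le\frac{6d}{m^2}+2d\sqrt{\frac{dN\ln(3m^2)}{T'}} .$$

**Algorithm 1: One-Per-Cell**

*Require:* a context-free base algorithm and a resolution $m$.

Play any action in round 1. Then, for $i=0,1,2,\dots$:

1. Draw $\kappa$ as in Lemma 1, for the empirical distribution of $X_1,\dots,X_{2^i}$.
2. Start $N$ fresh copies of the base algorithm.
3. In each round $2^i<t\le2^{i+1}$, let copy $\kappa(X_t)$ choose the action, and give the feedback to that copy only.

**Theorem 3.** *Let $C\ge1$ and $\alpha\in[1/2,1]$. Suppose that on every outcome sequence of length $s\le T$, the base algorithm has expected regret at most $Cs^\alpha$ against every fixed action. Then Algorithm 1, which does not know $\mathcal D$, satisfies*
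$$\mathcal R_T=O\Big(CN^{1-\alpha}T^\alpha+d\sqrt{dNT\ln(3m^2)}+\frac{dT}{m^2}\Big).$$
*For $\alpha=1/2$, a suitable $m$ with $N\le 2dT$ gives*
$$\mathcal R_T=O\Big(d^2\,(C^2+\ln T)^{\frac2{d+3}}\;T^{\frac{d+1}{d+3}}\Big).$$
*The hidden constants are absolute.*

The proofs are in Appendix A.

**Computational efficiency.** Cut each facet of $[-1,1]^d$ into $m^{2(d-1)}$ equal cubes, and represent $V$ by its values at their centres $y$. There are at most $N^2$ centres. The admissible value vectors form a polytope, described by
$$V(y)=\langle y,\theta_y\rangle\le\langle y,\theta_{y'}\rangle,\qquad \theta_y\in[-1,1]^d .$$
Since $V$ is positively homogeneous, rounding directions to these centres changes (1) by at most $2d/m^2$.

Let a maximising player run projected online gradient ascent on this polytope against the explicit responses constructed in Appendix A. After $\mathrm{poly}(N,m,d)$ steps, the uniform mixture of the responses satisfies Lemma 1 with a larger absolute constant. The reduction therefore adds $\mathrm{poly}(d,T)$ time to that of the base algorithm.

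## 4 CONVEX LOSSES

The exponent in Theorem 3 tends to one as $d$ grows. For convex bandits we can discretise the actions instead, and share observations across contexts. In this section $\mathcal D$ is known. By passing to the span of $\mathcal X$, we may assume that $\Sigma=\mathbb E[XX^\top]$ is invertible.

**Designs.** Fix $\varepsilon\in(0,1/2]$ and $h=\rho\varepsilon/(4\sqrt n)$, and let
$$\Gamma=h\mathbb Z^n\cap\mathcal A,\qquad \Gamma^\circ=h\mathbb Z^n\cap(1-\varepsilon)\mathcal A .$$
This grid has about $\varepsilon^{-n}$ points. We will estimate the losses on it with the variance of only about $\varepsilon^{-n/2}$ arms.

A *design* assigns to each $a\in\Gamma^\circ$ the law of a symmetric random vector $Z_a\in h\mathbb Z^n$ such that $a\pm2Z_a\in\mathcal A$. Let $\mu_a$ and $\nu_a$ be the laws of $a+Z_a$ and $a+2Z_a$, and define
$$w_a=\tfrac12(\mu_a+\nu_a),\qquad c_a=2\mu_a-\nu_a,\qquad \mathrm{gap}_a(F)=\nu_aF-F(a).$$
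The learner plays from $w_a$ and estimates $c_aF$. For convex $F$, Jensen's inequality gives $\mu_aF\ge F(a)$ and $\mathrm{gap}_a(F)\ge0$. Also, $a+Z_a$ is the midpoint of $a$ and $a+2Z_a$. Hence
$$c_aF\le F(a),\qquad w_aF\le c_aF+\tfrac32\,\mathrm{gap}_a(F),\qquad |c_a(v)|\le4w_a(v).\tag{2}$$
Optimistic extrapolation of this kind is due to Bubeck et al. (2017).

Let $s(v)=\max_a w_a(v)$. We call $\sum_v s(v)$ the *size* of the design. It plays the role of the number of arms.

**Lemma 4.** *For every distribution $q$ on $\Gamma^\circ$ there is a design of size at most*
$$N=(3500\,n/\rho)^n\,\varepsilon^{-n/2}$$
*such that $\sum_a q(a)\,\mathrm{gap}_a(F)\le\varepsilon/2$ for every convex 1-Lipschitz $F$ on $\mathcal A$.*

The proof uses a version of Macbeath regions for functions. Counting such regions through Mahler's inequality is an idea from polytope approximation (Arya et al., 2022).

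**Algorithm 2: Exp3-Design**

*Require:* $\varepsilon\in(0,1/2]$ and $\eta>0$ such that $\gamma=16\eta dN\le1/2$.

For $t=1,\dots,T$:

1. For $x\in\mathcal X$ and $a\in\Gamma^\circ$, let $q_t(a|x)\propto\exp\big(-\eta\sum_{t'<t}g_{t'}(x,a)\big)$.
2. Let $\bar q_t=\mathbb E_{X\sim\mathcal D}\,q_t(\cdot|X)$. Find a design of size at most $N$ with $\sum_a\bar q_t(a)\,\mathrm{gap}_{t,a}(F)\le\varepsilon$ for every convex 1-Lipschitz $F$.
3. Observe $X_t$, draw $A_t\sim p_t(\cdot|X_t)$ and observe $Y_t$, where
$$p_t(v|x)=(1-\gamma)\sum_a q_t(a|x)\,w_{t,a}(v)+\gamma\,\frac{s_t(v)}{\sum_{v'}s_t(v')} .$$
4. With $\Sigma_{t,v}=\mathbb E_{X\sim\mathcal D}[p_t(v|X)XX^\top]$, set
$$\hat f_t(x,a)=c_{t,a}(A_t)\,x^\top\Sigma_{t,A_t}^{-1}X_t\,Y_t,\qquad W_t(x,a)=\sum_v c_{t,a}(v)^2\,x^\top\Sigma_{t,v}^{-1}x .$$
5. Set $g_t(x,a)=\mathrm{clip}\big(\hat f_t(x,a)\big)-\eta W_t(x,a)$, where clip is the projection onto $[-1/\eta,1/\eta]$.

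Sums over $v$ are restricted to $s_t(v)>0$. For these $v$, the matrix $\Sigma_{t,v}$ is invertible. Step 4 combines the per-arm estimators of Neu and Olkhovskaya (2020). Step 5 subtracts a variance bonus in the spirit of Bartlett et al. (2008), which keeps the smallest eigenvalue of $\Sigma$ out of the bound.

**Lemma 5.** *In every round, for all $x\in\mathcal X$ and $a\in\Gamma^\circ$:*

1. $\mathbb E_t\hat f_t(x,a)=c_{t,a}f_t(x,\cdot)$ *and* $\mathbb E_t\hat f_t(x,a)^2\le W_t(x,a)\le x^\top\Sigma^{-1}x/(\eta d)$;
2. $\mathbb E_{X\sim\mathcal D}\sum_a q_t(a|X)\,W_t(X,a)\le32dN$;
3. $\mathbb E_{X\sim\mathcal D}\sum_a q_t(a|X)\,\mathrm{gap}_{t,a}(f_t(X,\cdot))\le d\varepsilon$.

The third statement is what allows one design to serve all contexts.

**Theorem 6.** *For convex bandits with known $\mathcal D$, Algorithm 2 satisfies*
$$\mathcal R_T\le\frac{\ln|\Gamma|}{\eta}+354\,\eta dNT+5d\varepsilon T.$$
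*With appropriate tuning, $|\Gamma|\le(dT)^2$ and*
$$\mathcal R_T=O\Big(\big((n/\rho)^2+\sqrt{\ln(dT)}\big)\,(dT)^{\frac{n+2}{n+4}}\Big),$$
*where the hidden constant is absolute.*

The proofs are in Appendix B.

**Computational efficiency.** Step 2 is a convex feasibility problem in $O(|\Gamma|^2)$ variables, and Lemma 4 leaves it a slack of $\varepsilon/2$. Finding the most violated constraint is a second-order cone program. Indeed, the restrictions to $\Gamma$ of convex 1-Lipschitz functions are described by
$$F(v')\ge F(v)+\langle p_v,v'-v\rangle,\qquad |p_v|\le1 .$$
Given a membership oracle for $\mathcal A$ and the expectations $\bar q_t$ and $\Sigma_{t,v}$, the algorithm thus runs in time $\mathrm{poly}(n,d,T)$. If $\mathcal D$ has finite support, these expectations are finite sums. We do not analyse the error of replacing them by sample averages.

## 5 LOWER BOUNDS

Without contexts, a learner needs to know the loss accurately only near its minimiser. A linear context tilts the loss and moves the minimiser, so the learner must be accurate in many places. We hide an independent bit in each place and apply the following version of Assouad's method. Here $\omega^j$ denotes $\omega\in\{\pm1\}^N$ with its $j$-th sign flipped.

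**Lemma 7.** *Let $\mathcal D$ be uniform on distinct contexts $x_1,\dots,x_N$ whose first coordinate is one. Let $\mathcal A_1,\dots,\mathcal A_N\subseteq\mathcal A$ be disjoint. For $\omega\in\{\pm1\}^N$, let $f^\omega$ be linear in the context with values in $[-\frac12,\frac12]$, and write $\mathrm{reg}^\omega(x,a)=f^\omega(x,a)-\min_{a'}f^\omega(x,a')$. Suppose that for all $\omega$, $j$, $x\in\mathcal X$ and $a$:*

1. $|f^\omega(x,a)-f^{\omega^j}(x,a)|\le\beta\,\mathbb 1\{a\in\mathcal A_j\}$, *where* $\beta\le\frac1{8\pi}\sqrt{N/T}$;
2. $\mathrm{reg}^\omega(x_j,a)+\mathrm{reg}^{\omega^j}(x_j,a)\ge\lambda$.

*Let $\zeta_1,\dots,\zeta_T$ be i.i.d. with density $2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. For every algorithm with bandit feedback, there is an $\omega$ for which the losses $f_t=f^\omega+\zeta_t$ give $\mathcal R_T\ge\lambda T/4$.*

The noise is added to the first coordinate of $\theta_t(a)$, so it preserves linearity, convexity and submodularity. It does not change the best policy. By averaging, the bound also holds for some deterministic loss sequence.

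**Theorem 8.** *Let $n\ge1$, $d\ge2$ and $k=\min\{n,d-1\}$. For every body $\mathcal A$ as in Section 2, every $T$ and every algorithm, there is a convex bandit instance with known $\mathcal D$ and i.i.d. losses on which*
$$\mathcal R_T\ge\frac{\rho^2}{48000}\,T^{\frac{k+2}{k+4}} .$$
*The losses are $0.09$-strongly convex and $0.41$-smooth in the action.*

For submodular losses we need a linear family of functions with exponentially many minimisers. Such families have been known since Carstensen (1983). To obtain the exact exponent we also need nearly optimal gaps. We get them by writing a quadratic digit by digit and doubling the variables, as in roof duality (Hammer et al., 1984).

**Theorem 9.** *Fix $d\ge2$ and $\xi>0$. For all sufficiently large $T$ there is a ground set of size $K=O_{d,\xi}(\ln T)$ such that every algorithm has*
$$\mathcal R_T\ge T^{\frac{d+1}{d+3}-\xi}$$
*on some submodular bandit instance with known $\mathcal D$ and i.i.d. losses.*

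The proofs are in Appendix C. Combining these bounds with Theorems 3 and 6 and the base algorithms of Section 2 gives our main conclusion.

**Corollary 10.** *Let $d\ge2$.*

1. *For convex bandits with known $\mathcal D$, the minimax regret is $T^{(k+2)/(k+4)}$ with $k=\min\{n,d-1\}$, up to a factor $\mathrm{poly}(n,d,1/\rho,\ln T)$. If $n\ge d-1$, the same holds for unknown $\mathcal D$.*
2. *For submodular bandits with fixed $d$, the infimum of the exponents $\alpha$ for which regret $\mathrm{poly}(K)\,T^\alpha$ is achievable equals $(d+1)/(d+3)$, whether or not $\mathcal D$ is known.*

## 6 DISCUSSION

The $\sqrt T$ rates known for contextual combinatorial bandits rely on linearity in the action. Linearity in the context alone guarantees the exponent $(d+1)/(d+3)$, and in general nothing better. The loss can be total: once $n$ and $d$ exceed $\ln T$, Theorem 8 gives linear regret on the unit ball, where the context-free regret is still $\sqrt T$ up to logarithms for $n=O(\ln T)$.

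Our bounds are tight in the exponent of $T$ only. We have not determined the logarithmic factors or the best dependence on $n$ and $d$. We also do not know whether the exponent $(n+2)/(n+4)$ can be attained in polynomial time when $n<d-1$ and $\mathcal D$ is unknown.

## A DETAILS OF SECTION 3 (GENERAL GAMES)

We use the minimax theorem in the following form. If $U$ is compact and convex, $U'$ is convex, both are finite-dimensional, and the payoff is bilinear, then $\min_U\sup_{U'}=\sup_{U'}\min_U$.

**Proof of Lemma 1.** We first construct a good partition for a fixed $V=V_\Theta$. Assign each point $y$ on the boundary of the cube to a facet that contains it, and choose a minimiser $\theta\in\Theta$ of $\langle y,\cdot\rangle$. Delete from $y$ and $\theta$ the coordinate that is constant on the facet, obtaining $z,u\in[-1,1]^{d-1}$.

Cut $[-2,2]^{d-1}$ into $m^{d-1}$ cubes of side $4/m$. Label $y$ by its facet and by the cube that contains $z-u$. This is the parametrisation of Minty (1962), and it uses at most $N$ labels.

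Suppose that $y$ and $y'$ have the same label. Since $\langle y',\theta'-\theta\rangle\le0$,
$$
\langle y,\theta'-\theta\rangle\le\langle y-y',\theta'-\theta\rangle=\langle z-z',u'-u\rangle\le\tfrac14\big|(z-u)-(z'-u')\big|^2\le\frac{4(d-1)}{m^2}.
$$
Keep the minimiser of one point from each label that occurs, and pad the list to $\theta_1,\dots,\theta_N\in\Theta$. By positive homogeneity, $\min_j\langle x,\theta_j\rangle\le V(x)+4(d-1)/m^2$ on the whole cube.

Round the coordinates of each $\theta_j$ to the nearest multiple of $1/m^2$, and let $\kappa$ be the resulting menu partition. Rounding changes each inner product by at most $d/(2m^2)$. Hence $\langle x,\theta_{\kappa(x)}\rangle\le V(x)+5d/m^2$ for all $x$, and $G_P(\kappa,V)\le5d/m^2$.

The set $\mathcal V$ is convex, because $pV_\Theta+(1-p)V_{\Theta'}=V_{p\Theta+(1-p)\Theta'}$. There are finitely many menu partitions, so by (1) the vectors $(G_P(\kappa,V))_\kappa$ form a finite-dimensional convex set. The minimax theorem completes the proof. ∎

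**Proof of Lemma 2.** Write $V=V_\Theta$. Choose $\Theta'\subseteq\Theta$ with at most $(2m^2)^d$ points such that every point of $\Theta$ is within $1/m^2$ of $\Theta'$ in the sup norm. Consider the functions
$$x\mapsto\langle x,\theta_{\kappa'(x)}\rangle-V(x),$$
where $\kappa'$ is a menu partition and $\theta_1,\dots,\theta_N\in\Theta'$. There are at most $(3m^2)^{2dN}$ of them, and they take values in $[0,2d]$.

Let $H$ be the largest difference between the mean of such a function under $\mathcal D$ and its mean under $P$. Hoeffding's maximal inequality gives $\mathbb EH\le2d\sqrt{dN\ln(3m^2)/T'}$.

Restricting the minimum in (1) to $\Theta'$ increases it by at most $d/m^2$. Therefore
$$G_{\mathcal D}(\kappa,V)\le G_P(\kappa,V)+d/m^2+H.$$
Take expectations and apply Lemma 1 conditionally on $P$. ∎

**Proof of Theorem 3.** Consider epoch $i$. Its set of rounds $I$ has $|I|\le T'=2^i$. Let $\bar\theta(a)=|I|^{-1}\sum_{t\in I}\theta_t(a)$, let $\Theta$ be the closure of $\{\bar\theta(a):a\in\mathcal A\}$, and let $V=V_\Theta$. This function is deterministic because the adversary is oblivious. Every policy has expected loss at least $|I|\,\mathbb E_{\mathcal D}V(X)$ in the epoch.

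Given $\kappa$ and the contexts, copy $j$ faces a fixed outcome sequence of some length $n_j$, and $\sum_jn_j=|I|$. By concavity, $\sum_jCn_j^\alpha\le CN^{1-\alpha}T'^\alpha$.

The contexts of the epoch are independent of $\kappa$. So for any actions $a_1,\dots,a_N$ chosen as a function of $\kappa$, the learner's expected loss given $\kappa$ is at most
$$CN^{1-\alpha}T'^\alpha+|I|\,\mathbb E_{\mathcal D}\langle X,\bar\theta(a_{\kappa(X)})\rangle .$$
Taking the infimum over these actions, the regret in the epoch is at most $CN^{1-\alpha}T'^\alpha+|I|\,\mathbb E\,G_{\mathcal D}(\kappa,V)$. Apply Lemma 2 and sum the geometric series over the epochs. Round 1 adds at most 2. This proves the first bound.

For $\alpha=1/2$, let $J=C^2+\ln T$. If $T<J$, take $m=1$; the second bound follows from $\mathcal R_T\le2T$. Otherwise take $m=\lfloor(T/J)^{1/(d+3)}\rfloor$. Then $N\le2dT$, and each of the three terms is $O(d^2J^{2/(d+3)}T^{(d+1)/(d+3)})$. ∎

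## B DETAILS OF SECTION 4 (CONVEX LOSSES)

We use three classical facts.

- A symmetric convex body $Q\subset\mathbb R^n$ with polar $Q^*$ satisfies $\mathrm{vol}(Q)\,\mathrm{vol}(Q^*)\ge4^n/(n!)^2$ (Mahler, 1939).
- A convex body $P\subset\mathbb R^n$ satisfies $\mathrm{vol}(P-P)\le4^n\,\mathrm{vol}(P)$ (Rogers and Shephard, 1957).
- Let $F$ be a closed convex function that is finite at $y$. The set $\{p:F(y')\ge F(y)+\langle p,y'-y\rangle-\varepsilon\text{ for all }y'\}$ has support function $z\mapsto\inf_{\tau>0}(F(y+\tau z)-F(y)+\varepsilon)/\tau$ (Hiriart-Urruty and Lemaréchal, 1993, Chapter XI).

**Proof of Lemma 4.** The designs of size at most $N$ form a compact convex set. The payoff $\sum_aq(a)\,\mathrm{gap}_a(F)$ is bilinear in the design and in the restriction of $F$ to $\Gamma$. By the minimax theorem, it suffices to construct a good design for each fixed $F$.

Extend $F$ by $+\infty$ outside $\mathcal A$. For $y$ in the interior of $\mathcal A$, let
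$$\delta_y(z)=F(y+z)+F(y-z)-2F(y),\qquad M(y)=\{z:\delta_y(z)\le\varepsilon\}.$$
The function $\delta_y$ is even and convex and vanishes at the origin, so $M(y)$ is a symmetric convex body.

Let $Z_a$ be uniform on $h\mathbb Z^n\cap\frac14M(a)$. Then $2Z_a\in M(a)$, so this is a design, and
$$\mathrm{gap}_a(F)=\tfrac12\,\mathbb E\,\delta_a(2Z_a)\le\varepsilon/2 .$$
It remains to bound its size.

*Step 1: if $y=a+e$ with $e\in\frac34M(a)$, then $M(y)\subseteq3M(a)$.* Let $z\in M(y)$. The point $a\pm z/2$ is the midpoint of $y\pm z$ and $a-e$. By convexity,
$$\delta_a(z/2)\le\tfrac12\delta_y(z)+\delta_a(e)\le\tfrac32\varepsilon .$$
Hence $\delta_a(z/3)\le\frac23\delta_a(z/2)\le\varepsilon$.

*Step 2: from the size to an integral.* A symmetric convex body $Q$ contains at least $\mathrm{vol}(Q)/(2h)^n$ points of $h\mathbb Z^n$. Indeed, by averaging, some translate of $Q/2$ contains that many, and subtracting one of them from all of them gives lattice points of $Q$. Thus
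$$w_a(v)\le(8h)^n/\mathrm{vol}\,M(a).$$

For $a\in\Gamma^\circ$, the ball of radius $\rho\varepsilon$ about $a$ lies in $\mathcal A$. Since $F$ is 1-Lipschitz, $M(a)$ contains the ball of radius $\rho\varepsilon/2$. The cube $U=[-h/2,h/2]^n$ therefore lies in $\frac14M(a)$.

If $w_a(v)>0$, then $v\in a+\frac12M(a)$, and so
$$v+U\subseteq a+\tfrac34M(a)\subseteq\tfrac14a+\tfrac34\mathcal A\subseteq\mathcal A':=(1-\varepsilon/4)\mathcal A .$$
By Step 1, $w_a(v)\le24^n\int_{v+U}dy/\mathrm{vol}\,M(y)$. The cubes $v+U$ have disjoint interiors, so
$$\sum_vs(v)\le24^n\int_{\mathcal A'}\frac{dy}{\mathrm{vol}\,M(y)} .\tag{3}$$

*Step 3: a small region has many approximate subgradients.* For $y\in\mathcal A'$, let
$$P(y)=\{p:F(y')\ge F(y)+\langle p,y'-y\rangle-\varepsilon\ \text{ for all }y'\in\mathcal A\}.$$
This set contains a ball about any subgradient $p_0$ of $F$ at $y$. Testing the inequality on the ball of radius $\rho\varepsilon/4$ about $y$ shows that $|p|\le1+4/\rho$ for $p\in P(y)$. So $P(y)$ is a convex body.

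Fix $z$ and let $\varphi(\tau)=F(y+\tau z)-F(y)-\tau\langle p_0,z\rangle\ge0$. The support function of $P(y)-P(y)$ at $z$ equals
$$\inf_{\tau,\tau'>0}\ \frac{\varphi(\tau)+\varepsilon}{\tau}+\frac{\varphi(-\tau')+\varepsilon}{\tau'} .$$
Suppose that this is less than $\varepsilon$. Any pair that witnesses this has $\tau,\tau'>1$. By convexity,
$$\delta_y(z)=\varphi(1)+\varphi(-1)\le\varphi(\tau)/\tau+\varphi(-\tau')/\tau'<\varepsilon .$$
Thus $M(y)$ contains the interior of $\varepsilon(P(y)-P(y))^*$. The inequalities of Mahler and of Rogers and Shephard give
$$\frac1{\mathrm{vol}\,M(y)}\le(n!)^2\,\varepsilon^{-n}\,\mathrm{vol}\,P(y).\tag{4}$$

*Step 4: the total volume of approximate subgradients is small.* The integral $\int_{\mathcal A'}\mathrm{vol}\,P(y)\,dy$ is the volume of $\{(y,p):y\in\mathcal A',\,p\in P(y)\}$. Apply the volume-preserving map $(y,p)\mapsto(y,y+p)$. The new second coordinate has norm at most $6/\rho$.

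Suppose that two pairs satisfy $y+p=y'+p'$. Adding their defining inequalities gives $\langle p-p',y-y'\rangle\ge-2\varepsilon$, that is, $|y-y'|^2\le2\varepsilon$. So each fibre lies in a ball of radius $\sqrt{2\varepsilon}$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, and Fubini's theorem gives
$$\int_{\mathcal A'}\mathrm{vol}\,P(y)\,dy\le(2\pi e/n)^n\,(6/\rho)^n\,(2\varepsilon)^{n/2}.\tag{5}$$

Combine (3), (4) and (5) with $n!\le n^n$ and $24\cdot6\sqrt2\cdot2\pi e<3500$. The size is at most $N$. ∎

**Proof of Lemma 5.** We drop the index $t$ from the design and from $p$, $q$, $W$ and $\Sigma_v$.

*Part 1.* Since $Y_t=X_t^\top\theta_t(A_t)$,
$$\mathbb E_t\hat f_t(x,a)=\sum_vc_a(v)\,x^\top\Sigma_v^{-1}\,\mathbb E[p(v|X)XX^\top]\,\theta_t(v)=\sum_vc_a(v)f_t(x,v).$$
Since $|Y_t|\le1$,
$$\mathbb E_t\hat f_t(x,a)^2\le\sum_vc_a(v)^2\,x^\top\Sigma_v^{-1}\Sigma_v\Sigma_v^{-1}x=W(x,a).$$
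By (2), $c_a(v)^2\le16w_a(v)s(v)$. Also $\Sigma_v\succeq\gamma s(v)\Sigma/N$. Hence
$$W(x,a)\le\frac{16N}{\gamma}\,x^\top\Sigma^{-1}x=\frac{x^\top\Sigma^{-1}x}{\eta d}.$$

*Part 2.* Since $\gamma\le1/2$, we have $\sum_aq(a|x)w_a(v)\le2p(v|x)$. Therefore
$$\mathbb E\sum_aq(a|X)W(X,a)\le32\sum_vs(v)\,\mathbb E\big[p(v|X)X^\top\Sigma_v^{-1}X\big]=32d\sum_vs(v)\le32dN .$$

*Part 3.* Choose $x_1,\dots,x_d\in\mathcal X$ that maximise $|\det(x_1,\dots,x_d)|$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, every $x\in\mathcal X$ is a linear combination of these points with coefficients in $[-1,1]$.

The quantity $\mathrm{gap}_a(f_t(x,\cdot))$ is linear in $x$ and nonnegative on $\mathcal X$. It is therefore at most $\sum_i\mathrm{gap}_a(f_t(x_i,\cdot))$, which does not depend on $x$. It follows that
$$\mathbb E\sum_aq(a|X)\,\mathrm{gap}_a(f_t(X,\cdot))\le\sum_{i=1}^d\sum_a\bar q(a)\,\mathrm{gap}_a(f_t(x_i,\cdot))\le d\varepsilon .\qquad∎$$

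**Proof of Theorem 6.** Following Neu and Olkhovskaya (2020), let $X_0\sim\mathcal D$ be a ghost context, independent of everything else. The map $p_t$ is determined by the first $t-1$ rounds. Hence the regret against $\pi$ equals $\mathbb E\,\mathcal R(X_0)$, where
$$\mathcal R(x)=\mathbb E\sum_{t=1}^T\Big(\sum_vp_t(v|x)f_t(x,v)-f_t(x,\pi(x))\Big).$$

Call $x$ *typical* if $x^\top\Sigma^{-1}x\le d/\eta$. By Markov's inequality, the other contexts have probability at most $\eta$. They contribute at most $2\eta T$.

Fix a typical $x$. There is a point $a^*\in\Gamma^\circ$ within $3\varepsilon$ of $\pi(x)$, namely a lattice point nearest to $(1-2\varepsilon)\pi(x)$.

By Lemma 5, $\eta^2W_t(x,a)\le1$, so $\eta g_t(x,a)\ge-2$. The inequality $e^{-y}\le1-y+2y^2$ holds for $y\ge-2$. The standard analysis of exponential weights therefore gives
$$\sum_t\Big(\sum_aq_t(a|x)g_t(x,a)-g_t(x,a^*)\Big)\le\frac{\ln|\Gamma|}\eta+2\eta\sum_t\sum_aq_t(a|x)g_t(x,a)^2 .\tag{6}$$

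We have $|\mathrm{clip}(y)-y|\le\eta y^2$ for all $y$. By Lemma 5 and (2),
$$c_{t,a}f_t(x,\cdot)-2\eta W_t(x,a)\le\mathbb E_tg_t(x,a)\le c_{t,a}f_t(x,\cdot)\le f_t(x,a).$$
Moreover, $\mathbb E_tg_t(x,a)^2\le2W_t(x,a)+2\eta^2W_t(x,a)^2\le4W_t(x,a)$. Again by (2),
$$\sum_vp_t(v|x)f_t(x,v)\le2\gamma+\sum_aq_t(a|x)\Big(c_{t,a}f_t(x,\cdot)+\tfrac32\,\mathrm{gap}_{t,a}(f_t(x,\cdot))\Big).$$
Taking expectations in (6) and combining these bounds,
$$\mathcal R(x)\le\frac{\ln|\Gamma|}\eta+(2\gamma+3\varepsilon)T+\mathbb E\sum_t\sum_aq_t(a|x)\Big(10\eta W_t(x,a)+\tfrac32\,\mathrm{gap}_{t,a}(f_t(x,\cdot))\Big).$$

The right-hand side is nonnegative for every $x\in\mathcal X$, so we may integrate it over all contexts. Lemma 5 gives
$$\mathcal R_T\le\frac{\ln|\Gamma|}\eta+\big(32\eta dN+3\varepsilon+320\eta dN+\tfrac32d\varepsilon+2\eta\big)T,$$
which implies the first bound.

For the second bound, take
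$$\varepsilon=(3500\,n/\rho)^2(dT)^{-\frac2{n+4}},\qquad \eta=\sqrt{\frac{2\ln(dT)}{354\,dNT}} .$$
Then $N=(dT)^{n/(n+4)}$, and both $5d\varepsilon T$ and $354\eta dNT$ are of the claimed order. If $\varepsilon>1/2$ or $\gamma>1/2$, one of these two terms exceeds $2T$, and playing any fixed action meets the bound. Otherwise
$$|\Gamma|\le(1+2/h)^n\le\big(9\sqrt n/(\rho\varepsilon)\big)^n\le(dT)^2,$$
so $\ln|\Gamma|/\eta\le354\eta dNT$ and the claim follows. ∎

## C DETAILS OF SECTION 5 (LOWER BOUNDS)

**Proof of Lemma 7.** Let $\mathbb P_\omega$ be the law of the transcript $(X_t,A_t,Y_t)_{t\le T}$. Let $\tau(\omega,j)$ be the total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^j}$.

Given $X_t=x_j$, the action $A_t$ is generated from the past by the same rule under both laws. Its two conditional distributions are therefore within $\tau(\omega,j)$ of each other. By condition 2,
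$$\mathbb E_\omega[\mathrm{reg}^\omega(x_j,A_t)\mid X_t=x_j]+\mathbb E_{\omega^j}[\mathrm{reg}^{\omega^j}(x_j,A_t)\mid X_t=x_j]\ge\lambda\,(1-\tau(\omega,j)).$$
Sum over $t$ and average over $j$ and $\omega$. The regret, averaged over $\omega$, is at least $\frac12\lambda T(1-\bar\tau)$, where $\bar\tau$ is the average of $\tau(\omega,j)$. It remains to show that $\bar\tau\le1/2$.

The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi$. So two shifts of the noise that differ by at most $\beta$ have Hellinger affinity at least $1-\pi^2\beta^2/2$.

Let $n_0=\lfloor4T/N\rfloor$. Stop the transcript when an action in $\mathcal A_j$ is chosen for the $(n_0+1)$-th time, before its loss is revealed. The stopped transcript contains at most $n_0$ observations whose conditional law differs between $\omega$ and $\omega^j$. Backward induction over the rounds shows that its two laws have affinity at least $1-n_0\pi^2\beta^2/2$. Their total variation distance is thus at most $\pi\beta\sqrt{n_0}\le1/4$.

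Let $n_j$ be the number of actions chosen in $\mathcal A_j$. Stopping has no effect unless $n_j>4T/N$, so
$$\tau(\omega,j)\le\tfrac14+\mathbb P_\omega(n_j>4T/N).$$
The sets $\mathcal A_j$ are disjoint, so $n_j>4T/N$ holds for at most $N/4$ indices. Hence $\bar\tau\le1/2$. ∎

**Proof of Theorem 8.** Let $r=(\rho/4)\,T^{-1/(k+4)}$. Let $z_1,\dots,z_N$ be a maximal $2r$-separated subset of the ball of radius $\rho/2$ in $\mathbb R^k\subseteq\mathbb R^n$. Comparing volumes gives $N\ge(\rho/(4r))^k=T^{k/(k+4)}$.

The contexts are $x_j=(1,z_j)\in\mathbb R^{k+1}$, padded with zeros if $d>k+1$. Let $\mathcal A_j$ be the open ball of radius $r$ about $z_j$ in $\mathbb R^n$. These balls are disjoint and lie in $\mathcal A$. With $\psi(y)=y_1\max\{0,1-|y|^2\}^2$, define
$$f^\omega\big((1,z),a\big)=\frac{|a|^2-2\langle z,a\rangle}8+\frac{r^2}{50}\sum_{j=1}^N\omega_j\,\psi\Big(\frac{a-z_j}r\Big).$$
This function is linear in the context.

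We have $|\psi|\le1$, and $\nabla\psi$ is continuous with $|\nabla\psi|\le2$. Inside the unit ball,
$$\nabla^2\psi(y)=-4(1-|y|^2)\big(e_1y^\top+ye_1^\top+y_1I\big)+8y_1yy^\top,$$
which has operator norm at most $12|y|-4|y|^3\le8$. The bumps have disjoint supports, so $f^\omega(x,\cdot)$ is $0.09$-strongly convex and $0.41$-smooth. It is also 1-Lipschitz and bounded by $1/2$ on $\mathcal A$.

Condition 1 of Lemma 7 holds with $\beta=r^2/25$, because $\sqrt{N/T}\ge T^{-2/(k+4)}\ge16r^2$.

For condition 2, fix $j$ and let
$$H^\omega(a)=f^\omega(x_j,a)+\frac{|z_j|^2}8=\frac{|a-z_j|^2}8+\frac{r^2}{50}\sum_i\omega_i\,\psi\Big(\frac{a-z_i}r\Big).$$
In $H^\omega+H^{\omega^j}$ the $j$-th bump cancels. The other bumps vanish on $\mathcal A_j$. Outside $\mathcal A_j$ they contribute at least $-r^2/25$, while the quadratic contributes at least $r^2/4$. So $H^\omega+H^{\omega^j}\ge0$ everywhere.

On the other hand, at $a=z_j-\omega_j(r/20)e_1$,
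$$H^\omega(a)=r^2\Big(\frac1{3200}-\frac1{1000}\Big(\frac{399}{400}\Big)^2\Big)\le-\frac{r^2}{1500} .$$
The same bound holds for the minimum of $H^{\omega^j}$. Condition 2 therefore holds with $\lambda=r^2/750$. Lemma 7 gives $\mathcal R_T\ge r^2T/3000$, which is the claimed bound. ∎

**Proof of Theorem 9.** Let $k=d-1$, fix an integer $b\ge2$, and set $B=3b$. Let $L\ge1$ be the smallest integer with $(b^kB^4)^L\ge T$.

The contexts are the vectors $(1,z)$, where each of the $k$ coordinates of $z$ has the form $\sum_{l=1}^L\sigma_lB^{-l}$ with digits $\sigma_l\in\{0,\dots,b-1\}$. There are $N=b^{kL}$ of them.

*A submodular encoding of the quadratic.* The ground set consists of the elements $(i,l,c,\pm)$ for $i\in[k]$, $l\in[L]$ and $c\in[b-1]$, and of one further element $o$. Its size is $K=2kL(b-1)+1$. For a set $S$, define
$$s^+_{ilc}=\mathbb 1\{(i,l,c,+)\in S\},\qquad s^-_{ilc}=\mathbb 1\{(i,l,c,-)\notin S\},$$
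$$y^\pm_{il}=B^{-l}\sum_cs^\pm_{ilc},\qquad Y^\pm_i=\sum_ly^\pm_{il}\le\tfrac13 .$$
Let $Q=\frac1k\sum_iQ_i$, where
$$Q_i(z,S)=\frac12\sum_{l,c}B^{-2l}(2c-1)\big(s^+_{ilc}+s^-_{ilc}\big)+\sum_{l\ne l'}y^+_{il}\,y^-_{il'}-z_i\big(Y_i^++Y_i^-\big).$$
The first and last terms are modular up to constants. The middle term is a nonnegative combination of directed cut indicators $\mathbb 1\{e\in S,\ e'\notin S\}$. So $Q(z,\cdot)$ is submodular. It is linear in $(1,z)$, and $|Q|\le2/9$.

*Its minimisers.* Fix $i$ and drop it from the notation. The first $p$ odd numbers sum to $p^2$. So the first term of $Q_i$ equals
$$\tfrac12\sum_l\big((y_l^+)^2+(y_l^-)^2\big)+E .$$
Here $E=0$ if the ones of every vector $(s^\pm_{lc})_c$ form an initial segment, and $E\ge B^{-2L}$ otherwise. With $u_l=y^+_l-y^-_l$, expanding the squares gives
$$Q_i+z_i^2=\Big(\frac{Y^++Y^-}2-z_i\Big)^2+E+\Big[\frac12\sum_lu_l^2-\frac14\Big(\sum_lu_l\Big)^2\Big].$$

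Suppose that $u\ne0$, and let $l$ be its first nonzero index. Then $|u_l|\ge B^{-l}$, and
$$\sum_{l'>l}|u_{l'}|\le\frac{b-1}{B-1}\,B^{-l}\le\frac{|u_l|}3 .$$
The bracket is therefore at least $(\frac12-\frac49)u_l^2\ge B^{-2L}/18$. If $u=0$ and $Y^+\ne z_i$, the first square is at least $B^{-2L}$.

It follows that $Q(z,\cdot)$ has exactly two minimisers, $S_z$ and $S_z\cup\{o\}$. Here $S_z$ is the set without $o$ in which both $s^+$ and $s^-$ encode the digits of $z$ as initial segments. Every other set is worse by at least $\Delta=B^{-2L}/(18k)$. The sets $S_z$ are distinct, and each has $(K-1)/2$ elements.

*The hidden bits.* Let $\lambda=\Delta/K^2$ and
$$f^\omega\big((1,z),S\big)=Q(z,S)+2\lambda|S|(K-|S|)+\lambda\sum_{z'}\omega_{z'}\,\mathbb 1\{S=S_{z'}\cup\{o\}\}.$$
This function is bounded by $1/2$. To see that it is submodular, consider
$$f(S\cup\{e\})+f(S\cup\{e'\})-f(S)-f(S\cup\{e,e'\})$$
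for distinct $e,e'\notin S$. The three terms of $f^\omega$ contribute at least $0$, exactly $4\lambda$ and at least $-4\lambda$, respectively.

The middle term of $f^\omega$ lies in $[0,\lambda K^2/2]$ and takes the same value at $S_z$ and $S_z\cup\{o\}$. At context $(1,z)$, the loss of $S_z\cup\{o\}$ therefore exceeds that of $S_z$ by exactly $\lambda\omega_z$. Every other set exceeds it by at least $\Delta-\lambda K^2/2-\lambda\ge0$.

Thus $S_z\cup\{o\}$ has regret $\lambda$ when $\omega_z=1$, and every other set has regret at least $\lambda$ when $\omega_z=-1$. This is condition 2 of Lemma 7. Condition 1 holds with $\mathcal A_z=\{S_z\cup\{o\}\}$ and $\beta=2\lambda\le B^{-2L}/81$, because $\sqrt{N/T}\ge B^{-2L}$ by the choice of $L$.

By minimality, $(b^kB^4)^{L-1}<T$. Lemma 7 now gives
$$\mathcal R_T\ge\frac{TB^{-2L}}{72kK^2}\ge\frac1{72kK^2B^2}\;T^{\,1-\frac{2\ln B}{k\ln b+4\ln B}} .$$
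As $b\to\infty$, the exponent tends to $(k+2)/(k+4)=(d+1)/(d+3)$. Fix $b$ so that it is within $\xi/2$ of this limit. Then $K=O_{d,\xi}(\ln T)$, and the prefactor is at least $T^{-\xi/2}$ for all sufficiently large $T$. ∎
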